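# On the Componentwise Backward Stability of an Inner/Outer Iteration Method for Computing All Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that all eigenvalues of an arbitrary complex matrix, regular pencil, or regular matrix polynomial, each with an eigenvector, can be computed in fixed precision with a small componentwise relative backward error. For order $n$ and degree $d$, let $\nu=n(d+1)$. Assume that $\nu^9u$ is small, where $u$ is the unit roundoff, and that no overflow or underflow occurs. With probability at least $5/6$, a randomized inner/outer iteration returns $nd$ eigenpairs in $\mathcal O(\nu^{10}\log^2(1/u))$ operations. Each pair is exact after its own complex perturbation of relative size $\mathcal O(\nu^9u)$ in every entry, and no eigenvalue is missed. These bounds do not depend on the conditioning, the eigenvalue gaps, the zero pattern, or the magnitudes of the entries. Consequently, one method computes the eigenvalues of a matrix to high relative accuracy whenever they are insensitive to such perturbations. The result is theoretical, since the powers of $\nu$ are too large for practical use.

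**Key words.** eigenvalue problem, componentwise backward error, inner/outer iteration, high relative accuracy, rounding error analysis

**AMS subject classifications.** 65F15, 65F35, 65G50, 65Y20

## 1. Introduction

We consider the eigenvalue problem

$$P(\lambda)x=0,\qquad P(z)=\sum_{k=0}^d z^kA_k,\qquad A_k\in\mathbb C^{n,n},\quad d\ge1, \tag{1.1}$$

where $P$ is regular, i.e., $\det P\not\equiv0$. It has $nd$ eigenvalues, counting multiplicities and those at infinity. The main example is $P(z)=zI-A$. Denote by $\mathcal N_\varepsilon(P)$ the set of polynomials with complex coefficients $A_k+\Delta A_k$ such that $|\Delta A_k|\le\varepsilon|A_k|$ entry by entry. The *componentwise backward error* $\omega(\lambda,x)$ of a pair with $x\ne0$ is the least $\varepsilon$ for which it is an eigenpair of a member of $\mathcal N_\varepsilon(P)$. By the argument of Oettli and Prager [18, 14], this is the least $\varepsilon$ with

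$$|P(\lambda)x|\le\varepsilon\,|P|(|\lambda|)\,|x|,\qquad |P|(r)=\sum_k r^k|A_k|. \tag{1.2}$$

For $\lambda=\infty$, the inequality reads $|A_dx|\le\varepsilon|A_d||x|$. Such perturbations preserve zeros and respect tiny entries.

For linear systems, componentwise stability has been approached through residual correction; see Skeel [23] and Higham and Knight [16]. Bai and Rozložník [3] analyzed splitting iterations whose inner systems are solved only to a fixed tolerance $\tau\gg u$. They found that the residual-updating form still has a limiting accuracy proportional to $u$. Their componentwise conclusions require conditions on the iteration matrices and on the growth of the iterates. This raises the question of how far an inner/outer iteration with a fixed tolerance can go without any condition on the data. We study it for problem (1.1).

The general algorithms for (1.1) have normwise guarantees. This applies to the QR and QZ algorithms and to the globally convergent methods in [2, 4]; see also [7]. Scaled linearizations control the perturbation of each $A_k$ relative to $\|A_k\|$ [20], but not that of its entries. Newton refinement [25] needs a good starting pair and a sufficiently well-conditioned Jacobian. High relative accuracy is available for special classes, such as bidiagonal or suitably graded positive definite matrices [10, 11, 9]. Exact arithmetic needs integers as long as the spread of the exponents, which can be exponential in the length of a floating-point input.

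In this paper, we construct a randomized method that, for every regular $P$ and with probability at least $5/6$, computes a complete list of eigenvalues, with eigenvectors, satisfying

$$\omega(\hat\lambda_j,\hat x_j)=\mathcal O(\nu^9u),\qquad j=1,\dots,nd,\qquad \nu=n(d+1),$$

provided that $\nu^9u$ is small. Its operation count depends only on $\nu$ and $u$. Theorem 5.1 gives the precise statement, including the meaning of completeness. To our knowledge, no such result was available even for the standard eigenvalue problem. The outer iteration has the residual-updating form, and its inner tolerance is of order $1/\nu$, independently of $u$.

Several ingredients have a history. Separating eigenvalues by a random perturbation is the pseudospectral shattering of Banks et al. [4]. We need a version in which the noise is proportional to each entry. Componentwise smoothed analysis for determinants and linear systems is due to Cheung and Cucker [5], and probabilistic estimates of the distance to a discriminant go back to Renegar [21] and Demmel [8]. Our inner iteration is an algorithmic counterpart of the relation between optimal scaling and componentwise distance to singularity [22], and its rescaling resembles that of Chubanov [6]. The outer iteration is a secant form of path lifting [24, 17]. Assignment problems were used for scaling in [19] and for finding orders of magnitude of eigenvalues in [1].

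Section 2 treats the inner iterations, section 3 the random perturbation, and section 4 the outer iteration. The main theorem is proved in section 5, and section 6 discusses its limitations.

We use the following conventions. Absolute values and inequalities between arrays are entrywise. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean and Frobenius norms, $e_j$ is a coordinate vector, and $L=\log(1/u)$. All constants, including those in $\mathcal O(\cdot)$, are absolute. Complex arithmetic operations, moduli, roots of scalars, and random samples have relative error $\mathcal O(u)$, and there is no overflow or underflow. Comparisons, extraction of exponents, and multiplication by powers of two are exact. Exact integer arithmetic is used only for indices and exponents.

## 2. The inner iterations

Let $T\in\mathbb C^{n,n}$ be a floating-point matrix, and let $E\ge|T|$ be a matrix whose entries are zero or powers of two. We call $T$ *$\varepsilon$-singular* if $T+\Delta$ is singular for some $|\Delta|\le\varepsilon E$.

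We assume that the pattern of $E$ contains a perfect matching. The assignment problem for the exponents of $E$ and its integer dual solution give, in $\mathcal O(n^3)$ operations, a row permutation and row and column scalings by powers of two after which

$$E_{ii}=1,\qquad E_{ij}\le1; \tag{2.1}$$

see [19]. We apply them to $T$ as well. They are exact and can be undone exactly, so (2.1) is assumed throughout this section.

**Lemma 2.1.** (i) *If $g$ is uniform on the unit sphere of $\mathbb C^n$ and $Y\in\mathbb C^{n,n}$, then, with probability at least $3/4$, $|(Yg)_j|\ge\|e_j^TY\|/(2n)$ for all $j$.*

(ii) *Let a polynomial $f$ be affine in each variable and have total degree at most $r$. Let $a$ be the coefficient of one of its monomials of degree $r$. If the variables are independent with densities at most $1/\pi$ on $\mathbb C$, then $\operatorname{Prob}(|f|<s^r|a|)\le rs^2$.*

*Proof.* For a unit vector $y$, we have $\operatorname{Prob}(|y^*g|<s)=1-(1-s^2)^{n-1}\le ns^2$. A union bound gives (i).

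For (ii), let the monomial be $g_1\cdots g_r$, and put $f_i=\partial_1\cdots\partial_if$, so that $f_0=f$ and $f_r=a$. Both $f_i$ and $f_{i-1}-g_if_i$ are independent of $g_i$. Hence $|f_{i-1}|<s|f_i|$ has probability at most $s^2$. ∎

Given a matrix $F\ge E$, a vector $v>0$, and $0<\delta\le1$, define

$$B=\operatorname{diag}(Fv)^{-1}\,T\operatorname{diag}(v),\qquad R^*R=I+\delta^{-2}B^*B,\qquad \ell_j=\|e_j^TR^{-1}\|,$$

where $R$ is the triangular QR factor of $\begin{bmatrix}B/\delta\\ I\end{bmatrix}$. The absolute row sums of $B$ are at most one, so $\|B\|_F\le\sqrt n$. The matrix $\operatorname{diag}(v)R^{-1}$ maps the unit ball onto the ellipsoid

$$\mathcal E(v)=\Big\{x:\ \sum_i\frac{|(Tx)_i|^2}{\delta^2(Fv)_i^2}+\sum_j\frac{|x_j|^2}{v_j^2}\le1\Big\}.$$

Therefore

$$v_j\ell_j=\max\{|x_j|:x\in\mathcal E(v)\},\quad\text{which is nondecreasing in every entry of }v. \tag{2.2}$$

We use Givens rotations for all QR factorizations. For a matrix $X$ with $n$ columns and at most $2n$ rows, the computed triangular factor results from applying exact rotations of determinant one to $X+\Delta X$, where $\|\Delta X\|_F=\mathcal O(nu)\|X\|_F$. A computed triangular solve is exact for an entrywise relative perturbation of size $\mathcal O(nu)$. These are Theorems 19.10 and 8.5 of [15]; complex arithmetic changes only the constants.

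Put $\chi=n^{3/2}u/\delta$. Forming $B$ causes an error of Frobenius norm $\mathcal O(n^{3/2}u)$, and $\|Ry\|\ge\|y\|$ for all $y$. Thus each solve with the computed factor $\hat R$, or with its adjoint, is exact for a matrix $R'$ satisfying

$$\|R'-\hat R\|=\mathcal O(\chi),\qquad \|R'y\|=(1+\mathcal O(\chi))\|Ry\|\quad\text{for all }y. \tag{2.3}$$

Since $\ell_j=\max\{|y_j|:\|Ry\|\le1\}$, the computed values satisfy $\hat\ell_j=(1+\mathcal O(\chi))\ell_j$. We fix a sufficiently large constant $C_0$; in particular, $\chi\le1/C_0$ shall imply $|\hat\ell_j-\ell_j|\le\ell_j/10$. Computing all $\hat\ell_j$ costs $\mathcal O(n^3)$ operations.

### 2.1. Bounds for the determinant test

The first iteration increases $v$ until either $B$ is well conditioned or $T$ is shown to be nearly singular.

**Method 2.1 (the determinant test).** *Choose a power of two $\sigma$ between $\frac14(\delta/2n)^n$ and $(\delta/2n)^n$. Set $F_{ij}=E_{ij}+\sigma$ and $v=(1,\dots,1)^T$, and repeat the following steps.*

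1. *If all $\hat\ell_j\le1/(2\sqrt n)$, compute $\det B$ by QR factorization, undo the scaling, and return the resulting value of $\det T$.*
2. *Otherwise, double one $v_j$ for which $\hat\ell_j>1/(2\sqrt n)$. If now $v_j>n/\sigma$, return "singular."*

**Theorem 2.2.** *Let $C_0n^{3/2}u\le\delta\le1/(40n^{3/2})$. Method 2.1 takes $\mathcal O(n^5L)$ operations. If it returns "singular," then $T$ is $37n^{3/2}\delta$-singular. Otherwise, $T$ is nonsingular, the returned determinant has relative error $\mathcal O(\chi)$, and*

$$\Big|\frac{\det(T+\Delta)}{\det T}-1\Big|\le\exp(\sqrt n\,\varepsilon/\delta)-1\qquad\text{whenever }|\Delta|\le\varepsilon E. \tag{2.4}$$

*Proof.* Each $v_j$ is doubled at most $1+\log_2(n/\sigma)=\mathcal O(nL)$ times, which gives the operation count.

Suppose that a value is returned. The singular values $s_i$ of $B$ satisfy

$$\sum_i\frac{\delta^2}{\delta^2+s_i^2}=\sum_j\ell_j^2\le\frac13.$$

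Hence $s_i^2\ge2\delta^2$ and $\sum_i\delta^2/s_i^2\le1/2$, so $\|B^{-1}\|_F\le1/\delta$. We use the inequality

$$|\det(I+B^{-1}\Delta B)-1|\le\exp(\|B^{-1}\|_F\|\Delta B\|_F)-1.$$

A perturbation $|\Delta|\le\varepsilon E$ gives $\|\Delta B\|_F\le\sqrt n\,\varepsilon$, which proves (2.4). Rounding errors give $\|\Delta B\|_F=\mathcal O(n^{3/2}u)$. The final products add a relative error $\mathcal O(n^2u)=\mathcal O(\chi)$.

Suppose that "singular" is returned. By (2.2), doubling $v_j$ at most halves $\ell_j$, and doubling another entry does not decrease $\ell_j$. Therefore $\ell_j\ge1/(6\sqrt n)$ whenever $v_j>1$. Lemma 2.1(i) provides $x\in\mathcal E(v)$ with $|x_j|\ge v_j/(12n^{3/2})$ for all these $j$.

In each sum $(Fv)_i$, the indices with $v_j=1$ contribute at most $2n$, whereas the others contribute at least $\sigma\max_jv_j>n$. Consequently,

$$|Tx|\le\delta Fv\le\varepsilon_1F|x|,\qquad \varepsilon_1=36n^{3/2}\delta<1.$$

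By the Oettli–Prager argument, $T+\Delta_1+\Delta_2$ is singular for some $|\Delta_1|\le\varepsilon_1E$ and some $\Delta_2$ with entries of modulus at most $\sigma$. The matrix $T+\Delta_1$ has norm at most $2n$ and smallest singular value at most $n\sigma$. Its determinant therefore has modulus at most $\delta^n$, so it has an eigenvalue of modulus at most $\delta$. Subtracting this eigenvalue from the diagonal and using $E_{ii}=1$ completes the proof. ∎

### 2.2. Bounds for the null vector iteration

The vector in the last proof is adapted to $F$, and it may ignore very small entries of $E$. To obtain an eigenvector we need a second iteration. Let $K_{jk}$ be the largest product $E_{ji_1}E_{i_1i_2}\cdots E_{i_rk}$ along a path from $j$ to $k$, with $K_{kk}=1$. These numbers are zero or powers of two, and they are found by a shortest path computation on the exponents.

**Method 2.2 (the null vector iteration).** *Given $\varepsilon$, set $F=E$, $\delta=6n\varepsilon$, and $\Omega=(8n^4/\varepsilon)^{n^2}$. Try $k=1,\dots,n$ in turn.*

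1. *Restrict $T$ and $E$ to their principal submatrices on $J=\{j:K_{jk}>0\}$, and set $v_j=K_{jk}$.*
2. *While some $\hat\ell_j<1/(4\sqrt n)$, halve one such $v_j$. If $v_j<K_{jk}/\Omega$, pass to the next $k$.*
3. *Solve $\hat Ry=g$ for independent uniform unit vectors $g$ until $\min_j|y_j|\ge1/(12n^{3/2})$. Return $\hat x=\operatorname{diag}(v)y$, extended by zero outside $J$.*

**Theorem 2.3.** *Let $C_0n^{3/2}u\le\varepsilon\le1/(6n)$, and let $T$ be $\varepsilon$-singular. Method 2.2 reaches step 3 in $\mathcal O(n^7L)$ operations, and each draw succeeds with probability at least $3/4$. The output is nonzero and satisfies*

$$|T\hat x|\le144\,n^{5/2}\varepsilon\,E|\hat x|. \tag{2.5}$$

*Proof.* We first show that there exist $k$ and $x^\circ$ such that

$$|Tx^\circ|\le\delta E|x^\circ|,\qquad K_{jk}/\Omega\le|x^\circ_j|\le K_{jk}\quad\text{for all }j. \tag{2.6}$$

Let $T_0$ be singular with $|T_0-T|\le\varepsilon E$. The monic polynomial $f(s)=\det(T_0+sI)$ vanishes at zero. Some radius in $(0,\varepsilon]$ differs by at least $\varepsilon/(2n)$ from the moduli of all its roots. On that circle $|f|\ge\mu:=(\varepsilon/2n)^n$, and the argument principle gives a point $s$ with $|f'(s)/f(s)|\ge1/\varepsilon$. Put $T_1=T_0+sI$. Since $f'(s)=\operatorname{tr}\operatorname{adj}T_1$, there is an index $k$ with

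$$\mu\le|\det T_1|\le n\varepsilon\,|(\operatorname{adj}T_1)_{kk}|.$$

Let $\varepsilon_2=\mu/(2n)^n$, and define $(T_2)_{ij}=(T_1)_{ij}+\varepsilon_2E_{ij}G_{ij}$, where $|G_{ij}|\le1$. Then $|T_2-T|\le3\varepsilon E$ and $|T_2|\le2E$. Corresponding minors of $T_1$ and $T_2$ differ by at most $n\,n!\,2^{n-1}\varepsilon_2\le\mu/2$. Thus $x=(\operatorname{adj}T_2)e_k$ satisfies

$$T_2x=(\det T_2)e_k,\qquad |\det T_2|\le3n\varepsilon|x_k|.$$

It follows that $|Tx|\le6n\varepsilon E|x|$.

Every term of the cofactor $x_j$ contains the entries along a path from $j$ to $k$, so $|x_j|\le(2n)^nK_{jk}$. A best simple path, completed by diagonal entries, contributes a monomial in $G$ of degree $n-1$ with coefficient $\pm\varepsilon_2^{n-1}K_{jk}$. Apply Lemma 2.1(ii) with $s=1/n$ and with $G_{ij}$ uniform on the unit disk. Since $n(n-1)/n^2<1$, some $G$ gives $|x_j|\ge(\varepsilon_2/n)^{n-1}K_{jk}$ for all $j$. Then $x^\circ=x/(2n)^n$ satisfies (2.6).

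For this $k$, step 2 preserves $|x^\circ|\le v$. Indeed, that inequality and (2.6) imply $x^\circ/\sqrt{2n}\in\mathcal E(v)$. An entry that is about to be halved therefore satisfies

$$|x^\circ_j|/v_j\le\sqrt{2n}\,\ell_j<\tfrac{10}{9}\cdot\tfrac{\sqrt2}{4}<\tfrac12.$$

Hence this $k$ is not abandoned. Each $k$ needs $\mathcal O(n\log\Omega)=\mathcal O(n^3L)$ halvings, which gives the operation count.

Now consider any $k$ for which step 3 is reached. Here $\chi\le1/(6C_0n)$, and (2.3) shows that the computed $y$ equals $\hat R^{-1}(g+\Delta g)$ with $\|\Delta g\|=\mathcal O(\chi)$. By Lemma 2.1(i), with probability at least $3/4$,

$$|y_j|\ge\Big(\frac1{2n}-\mathcal O(\chi)\Big)\frac{1-\mathcal O(\chi)}{4\sqrt n}\ge\frac1{12n^{3/2}}\qquad\text{for all }j\in J.$$

Moreover, $\|Ry\|\le2$. Thus $|T\hat x|\le2\delta Ev\le24n^{3/2}\delta E|\hat x|$ in the rows belonging to $J$. The other rows of $E$, and hence of $T$, vanish on the columns in $J$. This proves (2.5). ∎

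## 3. Random componentwise perturbations

Let $a_1,\dots,a_N$ be the nonzero entries of $A_0,\dots,A_d$, so that $N\le\nu^2$. Given $\eta>0$ and $g\in\mathbb C^N$, let $P_g$ have the entries $a_i(1+\eta g_i)$ in their places.

A *term* is a choice of $n$ of these entries, one in each row and each column. Its *degree* is the sum of the corresponding powers of $z$. Terms exist because $P$ is regular. Let $m_0$ and $m_0+m$ be their least and greatest degrees, and write

$$\det P_g(z)=z^{m_0}q(z),\qquad q(z)=\sum_{k=0}^mq_kz^k.$$

Each $q_k$ is affine in each $g_i$ and has total degree at most $n$.

From now on, the $g_i$ are independent with density $\pi^{-1}e^{-|g_i|^2}$, and $\tilde P=P_g$. We denote the roots of $q$ by $\lambda_1,\dots,\lambda_m$, put $\lambda_0=0$, and define the gaps

$$\gamma_j=\min\{|\lambda_j-\lambda_l|:0\le l\le m,\ l\ne j\},\qquad j=1,\dots,m.$$

### 3.1. Separation of the eigenvalues

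We need an estimate for the distance from a Gaussian vector to a hypersurface.

**Lemma 3.1.** *Let $Z$ be the zero set of a nonzero polynomial $f$ on $\mathbb C^N$ of degree at most $D$. Then $\mathbb E[1/\operatorname{dist}(g,Z)]\le4\sqrt D$.*

*Proof.* We may assume that $Z\ne\emptyset$. For $x\notin Z$, let $\Gamma(x,y)$ be the largest value of $1/|s|$ over the roots of $s\mapsto f(x+sy)$, or zero if there are none. Near $y=0$, expand

$$\log\frac{f(x+y)}{f(x)}=\sum_{k\ge1}h_k(y)$$

into homogeneous polynomials. If $s_i$ are the roots just mentioned, then $h_k(y)=-k^{-1}\sum_is_i^{-k}$. Hence $|h_k(y)|\le D\,\Gamma(x,y)^k$. Also, $\limsup_k|h_k(y)|^{1/k}=\Gamma(x,y)$, by the formula for the radius of convergence.

Let the unit vector $e$ point from $x$ to a nearest point of $Z$. Write a standard Gaussian vector as $y=\zeta e+y'$ with $y'\perp e$. The function $s\mapsto|h_k(\zeta e+sy')|^{1/k}$ is subharmonic, and the law of $y'$ is invariant under unimodular factors. Therefore

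$$D^{1/k}\,\mathbb E_y\Gamma(x,y)\ge\mathbb E_y|h_k(y)|^{1/k}\ge\mathbb E|\zeta|\cdot|h_k(e)|^{1/k}.$$

Taking the upper limit in $k$ gives

$$\mathbb E_y\Gamma(x,y)\ge\frac{\sqrt\pi}{2\operatorname{dist}(x,Z)}. \tag{3.1}$$

Now let $y$ be independent of $g$. Jensen's formula for $s\mapsto f(sg)$ gives $\mathbb E\log|f(\rho g)|-\mathbb E\log|f(g)|\le D\log\rho$ for $\rho\ge1$. The vector $g+sy$ has the law of $\sqrt{1+|s|^2}\,g$. Jensen's formula for $s\mapsto f(g+sy)$ on $|s|=r$ thus yields

$$\mathbb E\log^+(r\,\Gamma(g,y))\le\tfrac D2\log(1+r^2)\le\tfrac12Dr^2.$$

Choosing $r=\sqrt{\mathrm e}/t$, we get $\operatorname{Prob}(\Gamma>t)\le\mathrm eD/t^2$, and so $\mathbb E\Gamma\le2\sqrt{\mathrm eD}$. Combining this with (3.1) proves the lemma. ∎

**Theorem 3.2.** *Outside an event of probability at most $0.06$, the following holds whenever $\eta\|g\|_\infty\le1$ and $\beta_0:=3200\nu^3\varepsilon_0/\eta\le1$. Every $Q\in\mathcal N_{\varepsilon_0}(\tilde P)$ is regular and has $m_0$ zero eigenvalues and exactly $m$ finite nonzero eigenvalues. The latter are simple and are given by continuous functions $\lambda_j(Q)$ with $\lambda_j(\tilde P)=\lambda_j$ and*

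$$|\lambda_j(Q)-\lambda_j|\le\beta_0\gamma_j. \tag{3.2}$$

*Proof.* Regard $f=q_0q_m\operatorname{disc}(q)$ as a polynomial in $g$, with $\operatorname{disc}(q)=1$ if $m\le1$. Its degree is at most $2\nu^2$.

We claim that $f\not\equiv0$. Treat the perturbed entries as indeterminates. Different terms give different monomials, so $q_0$ and $q_m$ are nonzero. If the discriminant vanished identically, Gauss's lemma would give a repeated polynomial factor of $q$ of positive degree in $z$. Since $q$ is affine in each indeterminate, this factor would depend on $z$ alone. It would then divide the coefficient of every monomial in the indeterminates. But a term of degree $m_0$ has coefficient $\pm1$ in $q$, a contradiction.

Let $r=1/(100\nu)$. By Lemma 3.1 and Markov's inequality, $f$ has no zero in the open ball of radius $r$ about $g$, except with probability at most $4\sqrt2/100<0.06$. On this ball the roots $\lambda_j$ are holomorphic, distinct, and nonzero.

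Fix $g'$ with $\|g'-g\|\le r/2$ and an index $i$. Consider $\phi_j(s)=\lambda_j(g'+se_i)$ for $|s|<r/2$. Suppose that $\phi_j(s)=\phi_l(s')=z_*$ with $s\ne s'$, where $l=j$ is allowed. Since $q(z_*)$ is affine in $s$, it vanishes for all $s$. One branch is then identically $z_*$, and, because the roots are distinct, that branch is $\phi_j$.

Hence $\phi_j$ is either constant, or it is injective and omits zero and all $\phi_l(0)$ with $l\ne j$. Koebe's theorem [12] states that the image of a disk of radius $\rho$ under an injective holomorphic map $\phi$ contains the disk of radius $\rho|\phi'|/4$ about the image of the center, the derivative being taken there. In both cases we obtain

$$|\partial_i\lambda_j(g')|\le8\gamma_j(g')/r. \tag{3.3}$$

Every $Q\in\mathcal N_{\varepsilon_0}(\tilde P)$ equals $P_{g'}$ with $\|g'-g\|_\infty\le2\varepsilon_0/\eta$, and so $\|g'-g\|_1\le\beta_0r/16$. Parametrize the segment from $g$ to $g'$ by $t\in[0,1]$. By (3.3), $|\dot\lambda_j|\le\frac12\beta_0\gamma_j(t)$. Thus $|\dot\lambda_j-\dot\lambda_l|\le\beta_0|\lambda_j-\lambda_l|$ for all $l\ne j$, including $l=0$. It follows that $\gamma_j(t)\le\mathrm e^{\beta_0t}\gamma_j(0)$. Integration gives $|\lambda_j(Q)-\lambda_j|\le\frac12(\mathrm e^{\beta_0}-1)\gamma_j\le\beta_0\gamma_j$. ∎

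The admissible $\varepsilon_0$ in this theorem is linear in $\eta$. This is what allows a final backward error proportional to $u$.

### 3.2. Location of the eigenvalues

For each $i$, choose an integer $\operatorname{ex}(a_i)$ within distance one of $\log_2|a_i|$. Let $\kappa_k$ be the largest sum of these integers over the terms of degree $m_0+k$, with $\kappa_k=-\infty$ if there are none. Set

$$\varphi(x)=\max_k(\kappa_k+kx).$$

One assignment problem gives the value and a supporting line of $\varphi$ at a point. Its at most $m$ breakpoints $x_i$, as well as $m_0$ and $m$, can therefore be found from $\mathcal O(\nu)$ assignment problems by repeatedly intersecting supporting lines [13].

Given $0<\tau<1$, put

$$H=(40\nu^2/\eta)^n,\qquad W=\lceil\log_2(4H/\tau)\rceil.$$

We call the connected components $[b_0,b_1]$ of $\bigcup_i[\lfloor x_i\rfloor-W-1,\lceil x_i\rceil+W+1]$ the *bands*. Their total length is at most $m(2W+3)$.

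**Lemma 3.3.** *Outside an event of probability at most $0.04$, the following holds if $\eta\|g\|_\infty\le1$. Let $x=\log_2|z|$ lie outside all bands, or within distance one of an endpoint of a band, and let $k=\varphi'(x)$. Then*

$$|q(z)-q_kz^k|\le\tau|q_kz^k|,\qquad q_k\ne0. \tag{3.4}$$

*Proof.* There are at most $\nu^n$ terms, so $|q_l|\le(4\nu)^n2^{\kappa_l}$. Lemma 2.1(ii) with $s=1/(5\nu)$ gives $|q_l|\ge(\eta/10\nu)^n2^{\kappa_l}$ for all $l$, except with probability at most $(m+1)ns^2\le0.04$.

The point $x$ is at distance at least $W$ from every breakpoint. Comparing the lines at $x\pm W$ gives $\kappa_l+lx\le\kappa_k+kx-W|l-k|$. Hence

$$\sum_{l\ne k}|q_lz^l|\le2H\sum_{j\ge1}2^{-Wj}\,|q_kz^k|\le\tau|q_kz^k|.\qquad∎$$

In particular, every root of $q$ satisfies $b_0+1<\log_2|\lambda_j|<b_1-1$ for one band. We say that it *belongs* to that band.

## 4. The residual-updating outer iteration

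Let the target accuracy satisfy $C\nu^9u\le\varepsilon\le1/4$, and set

$$\eta=\frac{\varepsilon}{4\nu},\quad \vartheta=\frac1{10\nu},\quad h=c_1\vartheta,\quad \tau=c_1h,\quad \delta=C_1\nu^{5/2}u,\quad \varepsilon_0=C_2\nu^4u. \tag{4.1}$$

The constants are chosen in this order: $c_1$ is small, and then $C_1$, $C_2$, and $C$ are successively large. In particular, $\nu u\le\tau$ and

$$\beta_0\le\beta:=\frac{C\nu^8u}{8\varepsilon}\le\frac1{8\nu}. \tag{4.2}$$

In this section we assume that $\|g\|_\infty\le2\nu$, so that $\tilde P\in\mathcal N_{\varepsilon/2}(P)$. We also assume that the conclusions of Theorem 3.2 and Lemma 3.3 hold.

### 4.1. Bounds for one step

To *test* a floating-point number $z\ne0$, we evaluate $\tilde P(z)$ by Horner's rule, obtaining $T$, and form weights $E$ that are zero or powers of two, such that

$$|T-\tilde P(z)|\le\mathcal O(du)\,|\tilde P|(|z|),\qquad 2|\tilde P|(|z|)\le E\le8|\tilde P|(|z|). \tag{4.3}$$

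The first bound includes the rounding of the coefficients of $\tilde P$. The pattern of $E$ has a perfect matching because terms exist. We then run Method 2.1 and divide any returned value by $z^{m_0}$.

**Lemma 4.1.** *If the test returns "singular," then $z=\lambda_l(Q)$ for some $l\ge1$ and some $Q\in\mathcal N_{\varepsilon_0}(\tilde P)$. Otherwise, it returns a number $\hat q$, and*

$$|\hat q-q(z)|\le\tau|q(z)|,\qquad u|zq'(z)|\le\tau|q(z)|,\qquad \min_{l\ge1}|z-\lambda_l|\ge u|z|. \tag{4.4}$$

*Proof.* In the first case, Theorem 2.2 and (4.3) give a singular matrix $\tilde P(z)+\Delta$ with $|\Delta|\le\varepsilon_0|\tilde P|(|z|)$. Distribute each entry of $\Delta$ among the summands of the corresponding entry of $\tilde P(z)$, in proportion to their moduli. This defines $Q$.

In the second case, let $|z'-z|\le s|z|$ with $ds\le1$. Then $|\tilde P(z')-T|\le\mathcal O(d(s+u))E$. We apply (2.4) and use $d\sqrt n\le\nu$. Taking $s=0$ shows that $\hat q$ has relative error $\mathcal O(\nu^{3/2}u/\delta)$.

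Taking $s=c\delta/\nu$ with a small absolute constant $c$ gives $|q(z')/q(z)-1|\le1/2$ on the whole disk. This disk therefore contains no root, and Cauchy's estimate gives $|zq'(z)/q(z)|=\mathcal O(\nu/\delta)$. For large $C_1$, these bounds imply (4.4). ∎

Draw $\xi$ uniformly from the unit circle, independently of $g$, and let

$$S=\{t\ne0:|\arg(t/\xi)|<\vartheta\}.$$

For $m\ge1$, the critical values of $q$ and the number $q(0)$ are at most $m$ nonzero points. Hence, except with probability at most $m\vartheta/\pi<0.04$,

$$S\text{ contains neither a critical value of }q\text{ nor }q(0). \tag{4.5}$$

Under (4.5), $q$ has $m$ injective holomorphic inverse branches $\psi$ on $S$, with disjoint images. Near zero these are the local inverses at the $m$ simple roots. Thus $\psi\mapsto\psi(0):=\lim_{t\to0}\psi(t)$ is a bijection between branches and roots.

We follow a branch along the targets $t_i=\rho_i\xi$, where $\rho_0>0$ and $\rho_{i+1}$ is the computed value of $(1-h)\rho_i$. With $\hat q_i$ denoting the result of the test at $z_i$, the scheme is

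$$z_{i+1}=z_i+\frac{z_i-z_{i-1}}{\hat q_i-\hat q_{i-1}}\,(t_{i+1}-\hat q_i). \tag{4.6}$$

All $z_i$ below are computed quantities. We say that $z_i$ *follows* $\psi$ if

$$z_i=\psi(w_i)\quad\text{with}\quad|w_i-t_i|\le h|t_i|/10.$$

**Lemma 4.2.** *Assume (4.5). If $z_{i-1}$ and $z_i$ follow $\psi$ and both tests return values, then $z_{i+1}$ follows $\psi$.*

*Proof.* For the analysis, rescale $q$ so that $t_i=1$. The branch $\psi$ is injective on $|w-1|<\vartheta/2$. By Koebe's distortion theorem [12], $|\psi''/\psi'|=\mathcal O(1/\vartheta)$ on the concentric disk of half that radius. Hence

$$\psi'(w)=\psi'(1)(1+\mathcal O(c_1))\qquad\text{for }|w-1|\le3h.$$

This last disk contains $w_{i-1}$, $w_i$, and $t_{i+1}$, and we have $|w_i-w_{i-1}|\ge h/2$. The errors in $\hat q_{i-1}$ and $\hat q_i$ are $\mathcal O(\tau)=\mathcal O(c_1h)$. The computed quotient in (4.6) therefore equals $\psi'(1)(1+\mathcal O(c_1))$.

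Since $|t_{i+1}-w_i|\le2h$, both the computed correction and the exact difference $\psi(t_{i+1})-z_i$ have the form

$$\psi'(1)\big(t_{i+1}-w_i+\mathcal O(c_1h)\big).$$

By (4.4), $u|z_i|\le\tau|w_i\psi'(w_i)|$, so the final addition has error $\mathcal O(c_1h)|\psi'(1)|$. Altogether,

$$|z_{i+1}-\psi(t_{i+1})|=\mathcal O(c_1h)|\psi'(1)|.$$

By Koebe's quarter theorem, the image of the disk $|w-t_{i+1}|<h|t_{i+1}|/10$ contains the disk of radius $h|\psi'(1)|/50$ about $\psi(t_{i+1})$. For small $c_1$, it contains $z_{i+1}$. ∎

As with the residual-updating scheme in [3], each step starts from a newly computed residual. Errors of relative size $\tau$ therefore do not accumulate.

### 4.2. Bounds for one band

**Method 4.1 (the outer iteration for a band $[b_0,b_1]$).** *Let $k=\varphi'(b_1)$. Test $2^{b_1}$, obtaining $\hat q$, and set $\rho_0=|\hat q|$. For each of the $k$ solutions of $\zeta^k=\xi|\hat q|/\hat q$, run (4.6) from*

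$$z_0=2^{b_1}\zeta,\qquad z_1=(1-h/k)z_0.$$

*Before testing $z_i$, discard the run if $|z_i|<2^{b_0}$. If the test returns "singular," output $z_i$ and end the run.*

**Theorem 4.3.** *Under the assumptions of this section and (4.5), Method 4.1 gives exactly one output $\hat\lambda_j$ for each root $\lambda_j$ belonging to the band, and no other output. Moreover, $\hat\lambda_j=\lambda_j(Q_j)$ for some $Q_j\in\mathcal N_{\varepsilon_0}(\tilde P)$. The method performs $\mathcal O(\nu^3(b_1-b_0+L))$ tests.*

*Proof.* The band contains a breakpoint, so $k\ge1$. There is no root with $2^{b_1-1}\le|z|\le2^{b_1+1}$. By Lemma 4.1, (3.2), and (4.2), the tests at $2^{b_1}$, $z_0$, and $z_1$ therefore return values.

*Starting points.* By (3.4) and $h^2\le\tau$, we have $q(z_i)=t_i(1+\mathcal O(\tau))$ for $i=0,1$, and $q$ maps the segment $[z_0,z_1]$ into $S$. Thus both points follow the same branch $\psi$. By Lemma 4.2, so does the whole run.

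Different runs follow different branches. Otherwise, the image under $\psi$ of a segment would join two starting points by a curve on which $q=t_0(1+\mathcal O(\tau))$. By (3.4) and continuity, this curve satisfies $(z/z_0)^k=1+\mathcal O(\tau)$, and hence $z/z_0=1+\mathcal O(\tau/k)$. It cannot reach another starting point.

For each iterate, let $\mathcal C_i$ be the image under $\psi$ of the segment from $w_i$ to zero. It joins $z_i$ to the root $\psi(0)$, and

$$|q|\le|w_i|\quad\text{on }\mathcal C_i. \tag{4.7}$$

On $|z|=2^{b_1+1}$, (3.4) gives $|q|>\frac32|t_0|$. Hence no $\mathcal C_i$ meets this circle. Since $z_0$ is inside it, so are $\psi(0)$ and all iterates. By Rouché's theorem, the circle encloses exactly $k$ roots. The runs thus correspond bijectively to these roots.

*Outputs.* Suppose that $z_i$ is output. Then $z_i=\lambda_l(Q)$ for some $Q\in\mathcal N_{\varepsilon_0}(\tilde P)$, and $|z_i-\lambda_l|\le\gamma_l/(8m)$. For $|z-\lambda_l|\le\gamma_l/(4m)$, the factorization of $q$ gives

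$$\tfrac34|q'(\lambda_l)||z-\lambda_l|\le|q(z)|\le\tfrac43|q'(\lambda_l)||z-\lambda_l|.$$

Therefore $|q|>|w_i|$ on the boundary of this disk. By (4.7), $\mathcal C_i$ remains inside it, and so $\lambda_l=\psi(0)$. A run can thus output only an approximation to its own root. If that root belongs to a lower band, then $|z_i|<\frac98\,2^{b_0-1}$, and the run would have been discarded before the test.

*Discarded runs.* Suppose that $|z_i|<2^{b_0}$, and let $k'=\varphi'(b_0)$. If $k'=0$, then (3.4) and the maximum principle give $|w_i-q(0)|\le\tau|q(0)|$. This places $q(0)$ in $S$, contrary to (4.5). If $k'\ge1$, they give

$$|w_i|\le(1+\tau)|q_{k'}|2^{b_0k'}<\min_{|z|=2^{b_0+1}}|q(z)|.$$

By (4.7), $|\psi(0)|<2^{b_0+1}$. Hence a run whose root belongs to the band is never discarded.

*Termination.* If the test at $z_i$ returns a value, then $|z_i-\lambda_l|\ge u2^{b_0}$ for all $l\ge1$. Also, $|z_0-z_i|\le2^{b_1+2}$. Therefore

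$$\tfrac12\mathrm e^{hi/2}\le\frac{|w_0|}{|w_i|}=\prod_{l=1}^m\frac{|z_0-\lambda_l|}{|z_i-\lambda_l|}\le\big(1+2^{b_1-b_0+2}/u\big)^m.$$

This gives $i=\mathcal O(\nu^2(b_1-b_0+L))$. Each of the $k\le\nu$ runs ends within that many steps, and all assertions follow. ∎

## 5. Numerical behavior of the complete method

It remains to provide eigenvectors at zero and infinity. If $m_0>0$, the pattern of $A_0$ has no perfect matching. A matching algorithm then finds a minimal set $J$ of columns whose nonzero entries lie in fewer than $|J|$ rows. By Hall's theorem, there are exactly $|J|-1$ such rows, and they can be matched to $J\setminus\{j\}$ for any $j\in J$.

Let $T$ be this submatrix of $A_0$ with a zero row appended. In the original rows, take weights $E$ between $|T|$ and $4|T|$, and in the last row take $e_j^T$. Then $T$ is singular and $E$ has a perfect matching. Method 2.2 with parameter $C_0n^{3/2}u$, followed by extension by zero, yields

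$$|A_0\hat x|\le\mathcal O(n^4u)\,|A_0||\hat x|,\qquad \hat x\ne0. \tag{5.1}$$

The same construction applies to $A_d$ if $m_0+m<nd$.

**Method 5.1 (the complete method).** *Set the parameters by (4.1), draw $g$ and $\xi$, and compute $m_0$, $m$, and the bands. Run Method 4.1 on each band. For each output $\hat\lambda_j$, obtain $\hat x_j$ by applying Method 2.2, with parameter $37n^{3/2}\delta$, to the matrices $T$ and $E$ of its last test. Append the eigenvalue $0$ with multiplicity $m_0$ and the eigenvalue $\infty$ with multiplicity $nd-m_0-m$, using the vectors just described.*

Let $\Lambda_\varepsilon(P)$ be the componentwise pseudospectrum of $P$, i.e., the subset of the Riemann sphere formed by the eigenvalues of all members of $\mathcal N_\varepsilon(P)$. It is the whole sphere if some member is not regular.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $P$ be a regular matrix polynomial (1.1) with floating-point entries, let $\nu=n(d+1)$, and let $C\nu^9u\le\varepsilon\le1/4$. In the arithmetic of section 1, with probability at least $5/6$, Method 5.1 terminates in $\mathcal O(\nu^{10}\log^2(1/u))$ operations and returns $nd$ pairs $(\hat\lambda_j,\hat x_j)$ with the following properties.*

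(a) *For every $j$, $\hat x_j\ne0$ and $\omega(\hat\lambda_j,\hat x_j)\le\varepsilon$.*

(b) *There is a single regular $\tilde P\in\mathcal N_\varepsilon(P)$ whose eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_{nd}$ can be ordered as follows. If $\tilde\lambda_j\in\{0,\infty\}$, then $\hat\lambda_j=\tilde\lambda_j$. Otherwise, $\tilde\lambda_j$ is simple and*

$$|\hat\lambda_j-\tilde\lambda_j|\le\frac{C\nu^8u}{8\varepsilon}\,\min\Big\{|\tilde\lambda_j|,\ \min_{l\ne j}|\tilde\lambda_j-\tilde\lambda_l|\Big\}.$$

(c) *Every connected component of $\Lambda_\varepsilon(P)$ contains as many of the $\hat\lambda_j$ as it contains eigenvalues of $P$, counting multiplicities.*

*Proof.* The event $\|g\|_\infty>2\nu$ has probability at most $\nu^2\mathrm e^{-4\nu^2}<0.001$. The exceptional events in Theorem 3.2, Lemma 3.3, and (4.5) have total probability at most $0.14$. Method 2.2 is called at most $\nu$ times, and the probability that some call needs more than $\nu+3$ draws is at most $\nu4^{-\nu-3}<0.01$. These probabilities sum to less than $1/6$. We exclude all of these events.

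Theorem 4.3, (3.2), and (4.2) give (b).

For a finite nonzero output, Theorems 2.2 and 2.3 give $|T\hat x_j|\le\mathcal O(\nu^{13/2}u)E|\hat x_j|$. By (4.3) and $\tilde P\in\mathcal N_{\varepsilon/2}(P)$,

$$|P(\hat\lambda_j)\hat x_j|\le\big(\varepsilon/2+\mathcal O(\nu^{13/2}u)\big)\,|P|(|\hat\lambda_j|)\,|\hat x_j|.$$

Together with (5.1) and its analogue for $A_d$, this proves (a).

Assertion (c) is immediate if $\Lambda_\varepsilon(P)$ is the whole sphere. Otherwise, all members of $\mathcal N_\varepsilon(P)$ are regular. Along the segment from $P$ to $\tilde P$, the eigenvalues move continuously within $\Lambda_\varepsilon(P)$, so the two polynomials have equal counts in each component. The segment from $\tilde P$ to $Q_j$ lies in $\mathcal N_{\varepsilon_0}(\tilde P)\subset\mathcal N_\varepsilon(P)$. Along it, $\lambda_j(\cdot)$ joins $\tilde\lambda_j$ to $\hat\lambda_j$. This proves (c).

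Finally, $W=\mathcal O(nL)$, so the at most $\nu$ bands have total length $\mathcal O(\nu^2L)$. Theorem 4.3 gives $\mathcal O(\nu^5L)$ tests, each costing $\mathcal O(\nu^5L)$ operations. The eigenvectors cost $\mathcal O(\nu^8L)$ operations, and the bands cost $\mathcal O(\nu^4)$. ∎

Two choices of $\varepsilon$ are of particular interest. With $\varepsilon=C\nu^9u$, every eigenpair is componentwise backward stable. With $\varepsilon=\nu^4\sqrt u$, which is admissible when $\nu^{10}u$ is small, the entire computed spectrum is within relative distance $\mathcal O(\varepsilon)$ of the spectrum of one member of $\mathcal N_\varepsilon(P)$. For the standard problem we also obtain a forward error bound.

**Corollary 5.2.** *Let $A\in\mathbb C^{n,n}$ be any floating-point matrix, with eigenvalues $\mu_1,\dots,\mu_n$, and let $C(2n)^9u\le\varepsilon\le1/4$. With probability at least $5/6$, Method 5.1 applied to $zI-A$ has the following properties.*

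(i) *For each $j$, $(A+\Delta A_j)\hat x_j=\hat\lambda_j\hat x_j$ for some $|\Delta A_j|\le3\varepsilon|A|$.*

(ii) *Suppose that, for some $\rho\le1/10$ and every complex $|\Delta A|\le3\varepsilon|A|$, the eigenvalues $\mu_j'$ of $A+\Delta A$ can be ordered so that $|\mu_j'-\mu_j|\le\rho|\mu_j|$. Then the outputs can be ordered so that*

$$|\hat\lambda_j-\mu_j|\le4\rho|\mu_j|,\qquad j=1,\dots,n.$$

*Proof.* A member of $\mathcal N_\varepsilon(zI-A)$ has the form $zD-A'$ with $D$ diagonal. Its eigenpairs are those of $D^{-1}A'$, and $|D^{-1}A'-A|\le\frac{2\varepsilon}{1-\varepsilon}|A|\le3\varepsilon|A|$. This proves (i).

For (ii), order the eigenvalues so that $|\tilde\lambda_j-\mu_j|\le\rho|\mu_j|$. If $\tilde\lambda_j=0$, then $\hat\lambda_j=\mu_j=0$. Otherwise, (i) gives an index $l$ with $|\hat\lambda_j-\mu_l|\le\rho|\mu_l|$. By Theorem 5.1(b), $\tilde\lambda_j$ is the eigenvalue of $\tilde P$ nearest to $\hat\lambda_j$, and $|\hat\lambda_j|\le\frac{17}{16}|\tilde\lambda_j|$. Hence

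$$|\hat\lambda_j-\tilde\lambda_j|\le|\hat\lambda_j-\tilde\lambda_l|\le2\rho|\mu_l|\le\frac{2\rho}{1-\rho}|\hat\lambda_j|\le3\rho|\mu_j|.$$

The triangle inequality completes the proof. ∎

The method does not need to know $\rho$, or the structure that makes the eigenvalues insensitive.

## 6. Concluding remarks

A small componentwise backward error is attainable for every regular polynomial eigenvalue problem, using $\log_2(1/\varepsilon)+\mathcal O(\log\nu)$ significant bits and a number of operations that is independent of the entries. The inner iteration needs only normwise stable factorizations, because it finds a suitable scaling for each shift. The outer iteration needs only a few correct digits from each inner computation, because it has the residual-updating form.

The result has several limitations. The bounds $\nu^9u$ and $\nu^{10}\log^2(1/u)$ do not describe a practical solver, and we have made no numerical experiments. The perturbations are complex and need not preserve symmetry. Each eigenvector has its own perturbation, and the same vector is repeated for a multiple zero or infinite eigenvalue. Completeness holds with the stated probability and is not certified by the method.

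It remains open whether the randomization can be removed, whether the cost can be brought near that of the QR algorithm, and whether the statement for the whole spectrum can be improved from order $\sqrt u$ to order $u$ without extra precision.
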